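# A short proof of when distributional robustness improves sample average approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Philpott found the direction in which a small amount of distributional robustness moves the sample average solution of a stochastic quadratic program, and deduced a condition for the move to lower the expected out-of-sample cost. We give a short proof of their result for smooth phi-divergence. The robust solution is obtained from the nearest point of a convex set, and the worst-case change in the weights is identified by its length and its direction. The proof keeps the quadratic remainder and needs only a finite first moment. It uses no implicit function theorem, convex conjugate or expansion of multipliers. The same approach gives the directions for total variation, CVaR and a Wasserstein metric.

*Key words:* sample average approximation, distributional robustness, phi-divergence, projection

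## 1. Introduction

This paper concerns the stochastic quadratic program

$$\text{SQP:}\quad \min_{x\in\mathbb R^n}\ \mathbb E_{\mathbb P}\left[\tfrac12x^\top Hx+v(\xi)^\top x\right],$$

where $\mathbb P$ is known only through a sample $S=\{\xi_1,\dots,\xi_N\}$. Sample average approximation (SAA) replaces $\mathbb P$ by the empirical distribution $\mathbb P_0$. A more cautious decision maker surrounds $\mathbb P_0$ with a set $\mathcal P_\delta$ of distributions and solves

$$\text{DRQP:}\quad \min_{x\in\mathbb R^n}\ \Big(\tfrac12x^\top Hx+\sup_{\mathbb Q\in\mathcal P_\delta}\mathbb E_{\mathbb Q}[v(\xi)]^\top x\Big).$$

We write $x_\delta$ for the solution, so that $x_0$ solves SAA.

Anderson and Philpott (2022) ask when $x_\delta$ beats $x_0$ out of sample, for fixed $N$ and small $\delta$. Their answer rests on an expansion

$$x_\delta=x_0+\delta\bar y+O(\delta^2). \tag{1}$$

We take as their main theorem the result for smooth $\phi$-divergence, which is Propositions 5 and 6 in the numbering of their manuscript. It gives $\bar y$, and a condition for improvement, for all analytic strictly convex $\phi$ at once. Their proof sets up $N+1$ equations for the worst-case weights and a multiplier. It then studies the rank of the Jacobian, applies the analytic implicit function theorem, finds the growth rate of the multiplier, and differentiates in both $x$ and $\delta$.

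Several related expansions are known. The closest are due to Gotoh et al. (2020, Proposition 4.2), who obtain the worst-case weights for a fixed cost vector by expanding two dual variables, and Gotoh et al. (2021, Proposition 3.2), who expand the solution of a penalized problem using optimality conditions written with the conjugate of $\phi$. Both results have little-$o$ remainders. Lam (2021) and Blanchet and Shapiro (2023) expand the robust solution as the sample grows, and Lam and Wang (2026) study improvement in that regime. He and Lam (2021) reach higher orders for the inner problem by iterating the Karush–Kuhn–Tucker equations. These papers allow much more general costs than we do.

Two of the ideas we use are standard. The first is that minimizing a quadratic plus a support function amounts to a projection (Moreau 1965). The second is that a small divergence ball is almost Euclidean, which underlies expansions of the worst-case value (see Duchi et al. 2021 and Kuhn et al. 2024, Theorem 8.4). We combine them to make three contributions.

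1. We prove (1) for smooth $\phi$-divergence by estimating a single vector for each fixed $\delta$. No regularity of the worst-case weights as functions of $x$ or $\delta$ has to be established.
2. We justify averaging (1) over samples. This step needs an argument, because the constant in the remainder can have infinite expectation. The projection supplies a sign that allows Fatou's lemma to be used.
3. We obtain the directions for total variation, CVaR and the Wasserstein metric from the same projection.

Section 2 gives the definitions and two lemmas. Section 3 states the main theorem, as Propositions 1 and 2, and then treats total variation. Sections 4 and 5 deal with CVaR and the Wasserstein metric, and Section 6 concludes. Proofs are collected in the appendix, where the first four form the complete proof of the main theorem.

## 2. Improving SAA

We work under the following hypotheses. As in the propositions of Anderson and Philpott, the cost has no random term independent of $x$.

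**Assumption 1.** *The matrix $H$ is deterministic, symmetric and positive definite, and $\mathbb E_{\mathbb P}\|v(\xi)\|<\infty$.*

**Assumption 2.** *The sample consists of $N\ge2$ independent draws from $\mathbb P$, and $v(\xi)$ has a density on $\mathbb R^n$.*

We usually suppress dependence on $S$, and write

$$v_i=v(\xi_i),\qquad \bar v=\mathbb E_{\mathbb P}[v(\xi)],\qquad \bar v_0=\frac1N\sum_i v_i,\qquad V=\frac1N\sum_i(v_i-\bar v_0)(v_i-\bar v_0)^\top .$$

Thus $x_0=-H^{-1}\bar v_0$. Anderson and Philpott observe that the costs $v_i^\top x_0$ are almost surely distinct. Indeed, for $i\ne j$, the difference $(v_i-v_j)^\top x_0$ is a polynomial in $(v_1,\dots,v_N)$. It is nonzero when $v_i$ is the only nonzero vector, so its zero set has Lebesgue measure zero. In particular the variance $x_0^\top Vx_0$ of these costs is almost surely positive.

The out-of-sample cost of $x_\delta$ is $C_\delta=\frac12x_\delta^\top Hx_\delta+\bar v^\top x_\delta$. The following terms are due to Anderson and Philpott.

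**Definition.** The *value of the robust solution* is $\mathrm{VRS}(\delta)=\mathbb E_S[C_0-C_\delta]$, and its *marginal value* is $\mathrm{MVRS}=\lim_{\delta\downarrow0}\mathrm{VRS}(\delta)/\delta$. There is *incremental improvement* if $\mathrm{VRS}(\delta)>0$ for all small $\delta>0$.

**Definition.** DRQP has *linear variation with direction* $\bar y=\bar y(S)$ if (1) holds for almost every sample. The constant in the remainder may depend on the sample.

The set $\mathcal P_\delta$ enters DRQP only through the set of means

$$K_\delta=\{\mathbb E_{\mathbb Q}[v(\xi)]:\mathbb Q\in\mathcal P_\delta\}.$$

In this section we suppose that $K_\delta$ is compact and convex and contains $\bar v_0$. This holds for small $\delta$ in each model below.

**Lemma 1.** *Let $\bar v_\delta$ minimize $w^\top H^{-1}w$ over $w\in K_\delta$. Then $x_\delta=-H^{-1}\bar v_\delta$, and $\bar v_\delta$ maximizes $w^\top x_\delta$ over $K_\delta$. Moreover $x_\delta^\top Hx_\delta\le x_0^\top Hx_0$.*

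The last inequality says that robustness shrinks the solution. It lets us pass from individual samples to expectations.

**Lemma 2.** *Suppose DRQP has linear variation with direction $\bar y$. Suppose also that there are a constant $\delta_0>0$ and an integrable $L(S)$ with*

$$\|\bar v_\delta-\bar v_0\|\le\delta L(S),\qquad 0<\delta\le\delta_0. \tag{2}$$

*Then $\Gamma=\mathbb E_S[(\bar v_0-\bar v)^\top\bar y]$ exists in $(-\infty,\infty]$, and there is incremental improvement if $\Gamma>0$. If in addition there is a constant $B$ with*

$$x_0^\top(\bar v_\delta-\bar v_0)\le B\delta\,\bar v_0^\top\bar y,\qquad 0<\delta\le\delta_0, \tag{3}$$

*then $\mathrm{MVRS}=\Gamma$.*

## 3. Phi divergence

In this section each $\mathbb Q$ is a probability vector $q$ on the sample points.

### 3.1. Smooth phi-divergence

Let $\phi$ be convex on $[0,\infty)$ and differentiable near $1$, with

$$\phi(1)=0,\qquad \phi'(1+t)=\phi''(1)t+O(t^2),\qquad \phi''(1)>0. \tag{4}$$

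This includes the class treated by Anderson and Philpott, namely analytic strictly convex $\phi$ with $\phi(1)=\phi'(1)=0<\phi''(1)$. Put

$$k=\Big(\frac{2}{\phi''(1)}\Big)^{1/2},\qquad \mathcal P_\delta=\Big\{q:\frac1N\sum_i\phi(Nq_i)\le\delta^2\Big\}.$$

**Proposition 1.** *With smooth $\phi$-divergence, DRQP has linear variation with direction*

$$\bar y=k\,\frac{H^{-1}VH^{-1}\bar v_0}{(\bar v_0^\top H^{-1}VH^{-1}\bar v_0)^{1/2}}.$$

**Proposition 2.** *With smooth $\phi$-divergence,*

$$\mathrm{MVRS}=k\,\mathbb E_S\left[\frac{(\bar v_0-\bar v)^\top H^{-1}VH^{-1}\bar v_0}{(\bar v_0^\top H^{-1}VH^{-1}\bar v_0)^{1/2}}\right]\in(-\infty,\infty].$$

*If this expectation is positive, there is incremental improvement for every $\phi$ as above.*

The following example shows why Proposition 2 cannot be obtained just by integrating the remainder bound in (1).

**Example 1 (modified $\chi^2$ distance).** Take $n=1$, $H=1$ and $\phi(t)=(t-1)^2$, and let $\sigma=V^{1/2}$. For $\delta\le N^{-1/2}$ we have $K_\delta=[\bar v_0-\delta\sigma,\ \bar v_0+\delta\sigma]$, so Lemma 1 gives

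$$x_\delta=\operatorname{sgn}(x_0)\max\{|x_0|-\delta\sigma,\,0\}.$$

The remainder in (1) has absolute value $\max\{\delta\sigma-|x_0|,0\}$. At $\delta=2|x_0|/\sigma$ this equals $\delta^2\sigma^2/(4|x_0|)$. For normal data, $\sigma$ and $x_0$ are independent and $1/|x_0|$ is not integrable near $x_0=0$. So there is no fixed interval $(0,\delta_0]$ on which the remainder is bounded by an integrable multiple of $\delta^2$. □

### 3.2. Total variation

Now let $\mathcal P_\delta=\{q:\sum_i|q_i-1/N|\le\delta\}$. Let $R=v_j-v_l$, where $j$ maximizes and $l$ minimizes $v_i^\top x_0$.

**Proposition 3.** *With total variation, DRQP has linear variation with direction $\bar y=-\frac12H^{-1}R$, and $\mathrm{MVRS}=\mathbb E_S[(\bar v_0-\bar v)^\top\bar y]$.*

## 4. CVaR based robustness

Fix $\alpha\in(0,1]$. The risk measure $(1-\delta)\mathbb E+\delta\,\mathrm{CVaR}_{1-\alpha}$ corresponds to the set $\mathcal P_\delta$ of weights

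$$q_i=\frac{1-\delta}{N}+\delta p_i,\qquad 0\le p_i\le\frac1{\alpha N},\qquad\sum_ip_i=1.$$

Let $p^*$ allocate its unit mass in decreasing order of $v_i^\top x_0$, filling each point up to $1/(\alpha N)$. Put $\bar v_{\mathrm{CVaR}}=\sum_ip_i^*v_i$.

**Proposition 4.** *With CVaR robustification, DRQP has linear variation with direction $\bar y=-H^{-1}(\bar v_{\mathrm{CVaR}}-\bar v_0)$, and $\mathrm{MVRS}=\mathbb E_S[(\bar v_0-\bar v)^\top\bar y]$.*

## 5. Wasserstein metric

Suppose $\xi$ takes values in a compact convex set $M\subset\mathbb R^m$. Let $\mathcal P_\delta$ consist of the distributions on $M$ to which $\mathbb P_0$ can be transported at expected Euclidean distance at most $\delta$. Write $J(z)$ for the Jacobian of $v$. The next result gives the direction in Proposition 12 of Anderson and Philpott, with the regularity and nondegeneracy conditions that we need made explicit.

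**Proposition 5.** *Let $v$ be twice continuously differentiable near $M$, with strictly concave components. Suppose that almost surely the sample lies in the interior of $M$, the components of $x_0$ are positive, and a unique index $j$ maximizes $\|J(\xi_i)^\top x_0\|$. Then DRQP has linear variation with direction*

$$\bar y=\frac{H^{-1}J(\xi_j)J(\xi_j)^\top H^{-1}\bar v_0}{\|J(\xi_j)^\top H^{-1}\bar v_0\|},$$

*and $\mathrm{MVRS}=\mathbb E_S[(\bar v_0-\bar v)^\top\bar y]$.*

## 6. Conclusions and discussion

In all four models, robustness replaces the sample mean by the point of $K_\delta$ nearest the origin in the norm defined by $H^{-1}$. The set $K_\delta$ has diameter $O(\delta)$, so the decision moves by $O(\delta)$. For smooth $\phi$-divergence this move turns the worst-case change in weights through an angle $O(\delta)$. That change itself has length $O(\delta)$, so the feedback from the decision to the weights is only $O(\delta^2)$. This is why the coupled optimality equations never have to be solved or differentiated.

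Our argument depends on the structure of SQP. Lemma 1 uses the deterministic Hessian and the absence of a random constant term, and without these the shrinkage inequality can fail. We have also not revisited the order-statistic calculations by which Anderson and Philpott find the sign of MVRS for particular univariate distributions.

## Appendix: Proofs of propositions

### Proof of Lemma 1

Put $x=-H^{-1}\bar v_\delta$. Minimality of $\bar v_\delta$ along the segment to any $w\in K_\delta$ gives $(w-\bar v_\delta)^\top H^{-1}\bar v_\delta\ge0$, that is, $w^\top x\le\bar v_\delta^\top x$. The DRQP objective is at least $\frac12z^\top Hz+\bar v_\delta^\top z$ at every $z$, and we have just shown that equality holds at $z=x$. Since $x$ is the unique minimizer of this lower bound, $x_\delta=x$. The final inequality holds because $\bar v_0\in K_\delta$. □

### Proof of Lemma 2

Put $d=x_\delta-x_0=-H^{-1}(\bar v_\delta-\bar v_0)$. Then $C_0-C_\delta=D_\delta-\bar v^\top d$, where

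$$D_\delta=\tfrac12x_0^\top Hx_0-\tfrac12x_\delta^\top Hx_\delta=\bar v_0^\top d-\tfrac12d^\top Hd.$$

By (2) and dominated convergence, $\mathbb E_S[\bar v^\top d]/\delta$ tends to the finite limit $\mathbb E_S[\bar v^\top\bar y]$. Lemma 1 gives $D_\delta\ge0$, and $D_\delta/\delta\to\bar v_0^\top\bar y$ almost surely. Hence $\Gamma$ exists in $(-\infty,\infty]$, and Fatou's lemma gives

$$\liminf_{\delta\downarrow0}\mathrm{VRS}(\delta)/\delta\ge\Gamma.$$

This proves the first assertion, and the second when $\Gamma=\infty$. If $\Gamma<\infty$, then $\bar v_0^\top\bar y$ is integrable. Since $\bar v_0^\top d=x_0^\top(\bar v_\delta-\bar v_0)$, condition (3) gives $0\le D_\delta/\delta\le B\,\bar v_0^\top\bar y$, and dominated convergence yields $\mathrm{MVRS}=\Gamma$. □

### Proof of Proposition 1

Write $q_i=(1+r_i)/N$, where $r$ lies in $Z=\{r\in\mathbb R^N:\sum_ir_i=0\}$. Give $Z$ the inner product $\langle r,s\rangle=\frac1N\sum_ir_is_i$, with norm $|r|$, and write $\hat r=r/|r|$. Let $A:\mathbb R^n\to Z$ send a decision to its centred costs, $(Ax)_i=(v_i-\bar v_0)^\top x$. Its adjoint is $A^*r=\frac1N\sum_ir_iv_i$, so

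$$\sum_iq_iv_i=\bar v_0+A^*r,\qquad A^*A=V.$$

Set $\phi=\infty$ on the negative axis and let $\Phi(r)=\frac1N\sum_i\phi(1+r_i)$. The feasible set is then $F=\{r\in Z:\Phi(r)\le\delta^2\}$. Near $0$, the gradient of $\Phi$ in $Z$ is the vector $(\phi'(1+r_i))_i$ with its average subtracted. So (4) gives

$$\Phi(r)=k^{-2}|r|^2+O(|r|^3),\qquad \nabla\Phi(r)=2k^{-2}r+O(|r|^2). \tag{5}$$

*Localization.* Let $\beta=2k\sqrt N$. For small $\delta$ we have $\phi(1\pm\beta\delta)=4N\delta^2+O(\delta^3)>N\delta^2$. Since $\phi$ is nonnegative and monotone on each side of $1$, there is a $\delta_0>0$, depending only on $\phi$ and $N$, such that

$$\max_i|r_i|<\beta\delta\qquad\text{for all } r\in F \text{ and } 0<\delta\le\delta_0. \tag{6}$$

We take $\delta_0$ small enough that $\phi$ is differentiable on $[1-\beta\delta_0,1+\beta\delta_0]$. Then $F$ and $K_\delta=\bar v_0+A^*F$ are compact and convex, and $\Phi$ is differentiable near $F$. By Lemma 1 there is an $r\in F$ such that

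$$x_\delta=x_0-H^{-1}A^*r,\qquad r\text{ maximizes }\langle Ax_\delta,\cdot\rangle\text{ over }F. \tag{7}$$

Put $a=Ax_\delta$ and $a_0=Ax_0$. Almost surely $|a_0|^2=x_0^\top Vx_0>0$, and we fix such a sample. By (6) and (7), $a=a_0+O(\delta)$, so $a\ne0$ for small $\delta$.

*Length of $r$.* A nonzero linear function has no interior maximum, so $\Phi(r)=\delta^2$. By (5) and (6),

$$|r|=k\delta+O(\delta^2).$$

*Direction of $r$.* By (5), the vector $g=\frac12k^2\nabla\Phi(r)$ equals $r+O(|r|^2)$, and so is nonzero for small $\delta$. We have $\hat g=\hat a$. Otherwise $s=\hat a-\hat g$ would satisfy $\langle g,s\rangle<0<\langle a,s\rangle$, and a small step from $r$ along $s$ would stay in $F$ and contradict (7). Normalizing $g=r+O(|r|^2)$ and $a=a_0+O(\delta)$ now gives

$$\hat r=\hat g+O(\delta)=\hat a+O(\delta)=\hat a_0+O(\delta).$$

Multiplying length by direction, we get $r=k\delta\,\hat a_0+O(\delta^2)$. Hence (7) becomes

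$$x_\delta=x_0-k\delta\,\frac{H^{-1}Vx_0}{(x_0^\top Vx_0)^{1/2}}+O(\delta^2),$$

and substituting $x_0=-H^{-1}\bar v_0$ gives the stated direction. □

### Proof of Proposition 2

We apply Lemma 2, with $\bar v_\delta-\bar v_0=A^*r$ as in (7). The bound (6) does not depend on the sample, and it gives (2) with $L(S)=\beta\max_i\|v_i\|$. This is integrable by Assumption 1. Also

$$x_0^\top A^*r=\langle a_0,r\rangle\le\beta\delta|a_0|,\qquad \bar v_0^\top\bar y=k|a_0|,$$

so (3) holds with $B=\beta/k$. □

### Proof of Propositions 3 and 4

Let $\delta\le2/N$. In both models $K_\delta$ is a polytope and (2) holds with $L(S)=2\max_i\|v_i\|$. Put $u=R/2$ for total variation and $u=\bar v_{\mathrm{CVaR}}-\bar v_0$ for CVaR.

When the costs $v_i^\top x$ are distinct, the worst-case weights are unique and depend only on the order of the costs. For total variation they move mass $\delta/2$ from the cheapest point to the dearest. For CVaR they fill the dearest points first.

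The costs at $x_0$ are almost surely distinct, and $x_\delta\to x_0$, so the order at $x_\delta$ is the same for small $\delta$. Lemma 1 then gives $\bar v_\delta=\bar v_0+\delta u$, and so $\bar y=-H^{-1}u$. Finally, for every $\delta\le2/N$ the point $\bar v_0+\delta u$ maximizes $w^\top x_0$ over $K_\delta$. Since $x_0^\top u=\bar v_0^\top\bar y$, condition (3) holds with $B=1$, and Lemma 2 applies. □

### Proof of Proposition 5

Since $M$ is compact, $\mathcal P_\delta$ is weakly compact. It is also convex, so $K_\delta$ is compact and convex. Condition (2) holds with $L$ a Lipschitz constant of $v$ on $M$. Thus $x_\delta=x_0+O(\delta)$, and for small $\delta$ the function $h(z)=v(z)^\top x_\delta$ is strictly concave.

Choose $\mathbb Q\in\mathcal P_\delta$ with $\mathbb E_{\mathbb Q}[v]=\bar v_\delta$. By Lemma 1 it maximizes $\mathbb E_{\mathbb Q}[h]$. As Anderson and Philpott note, the mass at each $\xi_i$ must be sent to a single point $z_i$. Otherwise, collecting it at its barycentre would increase $\mathbb E_{\mathbb Q}[h]$ without increasing the transport cost. So the points $z_i$ maximize $\sum_ih(z_i)$ subject to $\sum_i\|z_i-\xi_i\|\le N\delta$.

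For small $\delta$ these points are interior to $M$, and $\|\nabla h(z_j)\|>\|\nabla h(z_i)\|$ for all $i\ne j$. Suppose $z_i\ne\xi_i$ for some $i\ne j$. Moving $z_i$ a small distance towards $\xi_i$, and $z_j$ the same distance along $\nabla h(z_j)$, would be feasible and would increase the sum. Hence only $\xi_j$ moves, and $z_j$ maximizes $h$ on the ball of radius $N\delta$ about $\xi_j$. Writing $J=J(\xi_j)$, we have $\nabla h(z_j)=J^\top x_0+O(\delta)$ with $J^\top x_0\ne0$, so

$$z_j-\xi_j=N\delta\,\frac{\nabla h(z_j)}{\|\nabla h(z_j)\|}=N\delta\,\frac{J^\top x_0}{\|J^\top x_0\|}+O(\delta^2).$$

Therefore

$$\bar v_\delta-\bar v_0=\frac{v(z_j)-v(\xi_j)}N=\delta\,\frac{JJ^\top x_0}{\|J^\top x_0\|}+O(\delta^2),$$

and multiplying by $-H^{-1}$ gives the stated direction.

By concavity, $(v(z)-v(\xi_i))^\top x_0\le\|J^\top x_0\|\,\|z-\xi_i\|$ for all $i$ and all $z\in M$. Integrating over a transport plan gives $x_0^\top(\bar v_\delta-\bar v_0)\le\delta\|J^\top x_0\|=\delta\,\bar v_0^\top\bar y$ for every $\delta$. So (3) holds with $B=1$, and Lemma 2 gives the formula for MVRS. □
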